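\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Pb}{\mathrm P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\RSS}{RSS}

\begin{document}

\title{\bf Exact Thresholds for Model Selection under Arbitrary Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

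\begin{abstract}
This paper determines how strong a signal must be for consistent model selection when the covariates share common components and their Gaussian idiosyncratic parts have an arbitrary, unknown covariance over time. Neither stationarity nor mixing is assumed. With $s=p^{o(1)}$ active variables among $p$, the minimax threshold is reached when a trimmed log-determinant of the temporal covariance equals $2s\log p$. Best subset selection attains it whatever the common component. Under a factor model, we give a polynomial-time method that succeeds as soon as the effective dimension of the temporal covariance exceeds $2s\log p$, and we prove a matching lower bound for low-degree polynomials. The method adjusts for about $2\log p$ principal components per undiscovered variable, even if there are no factors. When $s\log p=o(n)$, the two thresholds coincide for every stationary process with a spectral density, and they differ by the factor $(2d)^d$ for covariates integrated of order $d>1/2$. For standard random walks, the critical coefficient sizes are $2\sigma\sqrt s\log(p/s)/n$ and twice that value.
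\end{abstract}

\section{Introduction}

Forecasters in economics and finance routinely choose a few predictors from a large panel of time series. Such panels are dependent both across series and over time, whereas the classical theory of the LASSO \citep{Tib96} and the SCAD \citep{FL01} concerns independent observations. \citet{FKW20} addressed the first kind of dependence with FarmSelect, which separates a fixed number of principal components from the covariates before penalization. Dependence over time enters their theory through a mixing condition, under which it does not affect the rates. We ask what happens when no such condition is imposed.

Their data example gives a reason to ask. In their macroeconomic panel, one principal component accounts for over $60\%$ of the variance and five account for over $90\%$. Independent random walks, which have no common factor, produce the shares $6/(\pi k)^2$, $k=1,2,\dots$ \citep{OW21}. These amount to about $61\%$ for one component and $89\%$ for five. Large principal components can therefore come from serial dependence alone. In that case there is no true number of factors to remove, and it is unclear how weak a signal can be selected.

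As a toy example, let $y=X\beta^*+\eps$, where the $p$ columns of $X$ are independent standard Gaussian random walks of length $n$ and $\eps\sim N(0,\sigma^2I)$. Suppose that $\beta^*$ has $s=p^{o(1)}$ nonzero entries, each of size at least $b$, and that $s\log p=o(n)$. We show that there are two critical values,
\[
b_{\rm stat}=\frac{2\sigma\sqrt s\,\log(p/s)}{n}\qquad\text{and}\qquad 2b_{\rm stat}.
\]
Below the first, every method fails. Above the second, a forward procedure built on ridge regression succeeds. Between them, exhaustive search succeeds, while low-degree polynomials cannot even detect that $y$ is related to $X$.

The example is an instance of a general law. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the covariance over time of an idiosyncratic series, and put $v^*=sb^2/\sigma^2$. For \emph{every} such spectrum, the two thresholds are
\begin{equation}\label{law}
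\sum_{k>s}\log(1+v^*\lambda_k)=2s\log p
\qquad\text{and}\qquad
\sum_{k\ge1}\frac{v^*\lambda_k}{1+v^*\lambda_k}=2s\log p .
\end{equation}
Best subset selection attains the first in the presence of an arbitrary common component. The second is attained under a factor model by a procedure that we call SoftSelect. It is not told the temporal covariance, the factors or their number, the sparsity, the signal strength or the noise level. A regularized variant allows correlated idiosyncratic components at the cost of a constant factor.

For independent observations, \eqref{law} becomes $n=s+2s\log p/\log(1+v^*)$ and $n=2(s+\sigma^2/b^2)\log p$. Results of this form are known in various regimes and for various signal classes; see \citet{Wai09a,Wai09b}, \citet{FRG09}, \citet{SC17}, \citet{RXZ19} and \citet{NT20}. \citet{BEH22} proved the corresponding low-degree bound for independent data, and we adapt their conditioning argument. Our proofs for the first threshold use the information-density method of channel coding \citep{VH94}, as do \citet{SC17}.

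For persistent covariates, the closest work is by \citet{MS24}. They bound the $L^2$ error of the LASSO with unit root regressors by $O_\Pb(s^{3/2}(\log p)^{2+c}/n)$, where $c>0$ depends on the innovations. Thresholding at this level requires a signal more than $s\log p$ times larger than $b_{\rm stat}$. \citet{HIT25} study forward selection in unit root autoregressions with many predictors, \citet{CLMS26} study folded concave penalties under cointegration, and \citet{TCG24} prewhiten the covariates. Several of these papers allow non-Gaussian or endogenous innovations, which we do not. To our knowledge, none of them determines the selection threshold.

Section 2 describes the model, and Section 3 introduces the procedures. Section 4 states the main theorems, which Section 5 applies to stationary and integrated covariates. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $e_j$ for the coordinate vectors. For $A\subseteq[p]$, $X_A$ consists of the columns of $X$ indexed by $A$, and $P_A$ is the projection onto its column space $\col(X_A)$. The symbol $\preceq$ denotes the positive semidefinite order. Limits are taken as $p\to\infty$, and all parameters may depend on $p$ unless they are called fixed. The constants $c,C>0$ may change from line to line.

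\section{Problem Setup}

\subsection{Sparse regression with dependent covariates}

We observe $X\in\R^{n\times p}$, whose rows are indexed by time, and $y=X\beta^*+\eps$. The coefficient vector has support $S$ and belongs to
\[
\Theta(s,b)=\{\beta\in\R^p:\ \beta\text{ has exactly $s$ nonzero entries, each of absolute value at least } b\}.
\]
A selector $\widehat S$ is \emph{consistent} if $\sup_{\beta^*\in\Theta(s,b)}\Pb(\widehat S\ne S)\to0$.

\begin{ass}\label{a:model}
$X=M+U$, where the columns of $U$ are i.i.d.\ $N(0,\Gamma)$. The noise is $\eps\sim N(0,\sigma^2I_n)$ with $\sigma>0$, and $M$, $U$ and $\eps$ are independent.
\end{ass}

The $n\times n$ covariance matrix $\Gamma$ is unrestricted. It can describe long memory, unit or explosive roots, seasonality or breaks in variance. The common component $M$ is also unrestricted. In particular, every Gaussian design independent of $\eps$ with $\mathrm{cov}(\mathrm{vec}\,X)\succeq I_p\otimes\Gamma$ has this form. Errors with a known nonsingular covariance $\sigma^2\Omega$ are covered by multiplying the data by $\Omega^{-1/2}$.

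\subsection{Information and effective dimension}

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $\Gamma$. Define
\[
\cI(v)=\sum_{k>s}\log(1+v\lambda_k),\qquad
\cJ(v)=\sum_{k\ge1}\frac{v\lambda_k}{1+v\lambda_k},\qquad
v^*=\frac{sb^2}{\sigma^2}.
\]
Informally, $\cI(v^*)/2$ is the information that the sample carries about $S$. Its $s$ largest terms are omitted because they are spent on the unknown coefficient values. The effective dimension $\cJ(v^*)$ is a smoothed count of the temporal directions in which the signal exceeds the noise.

Both functions are nondecreasing, concave and zero at the origin. Therefore
\begin{equation}\label{concave}
\cI(xv)\ge x\,\cI(v),\qquad \cJ(xv)\ge x\,\cJ(v)\qquad(0\le x\le1).
\end{equation}
Since $x/(1+x)\le\min\{1,\log(1+x)\}$, we also have $\cJ(v)\le s+\cI(v)$.

\subsection{Factor model}

The polynomial-time procedures need some structure on $M$.

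\begin{ass}\label{a:factor}
$M=FB^T$, where $F$ is $n\times K$ and $B$ is a deterministic $p\times K$ matrix of rank $K\ge0$. With $\Pi_B$ the projection onto $\col(B)$, we have
$\nu:=p\max_j\|\Pi_Be_j\|^2=o(\log p)$.
\end{ass}

Note that $K=\tr\Pi_B\le\nu$. A fixed number of factors with bounded and pervasive loadings, as in \citet{FKW20}, gives $\nu=O(1)$. Nothing is required of the size or the dynamics of $F$.

\section{Model selection with soft factor adjustment}

\subsection{Methodology}

Let $A$ be the set of variables selected so far, and put $X^A=(I-P_A)X$. For $u>0$, define
\[
R(A,u)=\Big(I+\frac up X^A(X^A)^T\Big)^{-1},\qquad
N(A,u)=\frac up(X^A)^TR(A,u),\qquad H(A,u)=N(A,u)X^A .
\]
In the linear model, FarmSelect gives weight zero to the leading principal components and weight one to the others. The matrix $R(A,u)$ instead gives weight $1/(1+u\widehat\lambda_k)$ to the component with sample eigenvalue $\widehat\lambda_k$. The effective number of components removed is
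\[
\df(A,u)=\tr H(A,u)=\sum_k\frac{u\widehat\lambda_k}{1+u\widehat\lambda_k},
\]
which increases from $0$ to the rank of $X^A$. Outside $A$, the vector $N(A,u)y$ is the ridge estimator that leaves $A$ unpenalized. Such weights are used in the screening method of \citet{WL16}, and by \citet{CHL17} and \citet{CBM20}.

Fix $\delta\in(0,1]$ and let $\mathcal G=\{(1+\delta)^i:i=0,1,\dots\}\cap[1,p]$. Starting from $A=\emptyset$, \emph{SoftSelect} repeats two steps.

\medskip
\emph{Step 1: Soft adjustment.} For each $m\in\mathcal G$ smaller than the rank of $X^A$, solve $\df(A,u)=m$ and compute
\[
\widehat\theta(A,m)=N(A,u)y,\qquad z_j(A,m)=\frac{\sqrt p\,|\widehat\theta_j(A,m)|}{\|\widehat\theta(A,m)\|}.
\]
Scores that are undefined are set to zero.

\emph{Step 2: Selection.} Find the index $j\notin A$ with the largest value of $\max_m z_j(A,m)$, taking the smallest index in case of ties. If this value exceeds
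\[
t_{|A|}=(1+\delta)\sqrt{2\log\{p(|A|+1)\}},
\]
add $j$ to $A$. Otherwise stop and output $A$.

\medskip
Each iteration takes one singular value decomposition and $O(\log p)$ monotone scalar equations. Lemma \ref{l:signal} explains the calibration. If $\ell$ active variables are missing and the signal supports $m$ effective dimensions, then one of them has a score of at least about $\sqrt{m/\ell}$. Inactive scores are at most about $\sqrt{2\log p}$. Hence $m$ slightly above $2\ell\log p$ is enough.

\subsection{A regularized variant}\label{s:reg}

When the idiosyncratic components are correlated with each other, an inactive variable may have a large score. We then combine the same adjustment with a form of the multi-stage convex relaxation of \citet{Zha13}. This variant takes $s$ and $b$ as inputs and has two constants $C_1$ and $c_1$.

\medskip
\emph{Step 1: Soft adjustment.} Put $m=C_1s\log p$ and solve $\df(\emptyset,\widehat u)=m$. Define
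$(W,\widetilde y)=(\widehat u/m)^{1/2}R(\emptyset,\widehat u)^{1/2}(X,y)$.

\emph{Step 2: Regularized estimation.} Start from $A=\emptyset$ and put $\mu=c_1b$. Compute a minimizer $\widehat\beta$ of
\[
\tfrac12\|\widetilde y-W\beta\|^2+\mu\|\beta_{A^c}\|_1,
\]
and replace $A$ by the indices of the $s$ largest $|\widehat\beta_j|$. Output $A$ after $\lfloor\log_4s\rfloor+1$ such rounds.

\section{Theoretical results}\label{s:theory}

Throughout this section, $\tau\in(0,1)$ is fixed.

\subsection{General results}

Best subset selection returns a set $\widehat S_{\rm BS}$ that minimizes $\RSS(T)=\|(I-P_T)y\|^2$ over $|T|=s$.

\begin{thm}[Statistical threshold]\label{t:stat}
Suppose that Assumption \ref{a:model} holds.

(i) \textbf{Sufficiency.} Put $\cI_\ell=\cI(\ell v^*/s)$. For all $\eta\in(0,1)$ and $\beta^*\in\Theta(s,b)$,
\begin{equation}\label{bss}
\Pb(\widehat S_{\rm BS}\ne S)\le\sum_{\ell=1}^s\binom s\ell\left\{e^{-\eta^2\cI_\ell/16}+\binom p\ell\Big(\frac e\eta\Big)^{\ell/2}e^{-(1-\eta)^2\cI_\ell/2}\right\}.
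\end{equation}
In particular, $\widehat S_{\rm BS}$ is consistent if $\log s=o(\log p)$ and $\cI(v^*)\ge(2+\tau)s\log p$. For arbitrary $s$, it is consistent if $\cI(v^*)\ge Cs\log p$, where $C$ is a universal constant.

(ii) \textbf{Necessity.} Let $M=0$ and $s=o(p)$. If $\cI(v^*)\le(2-\tau)s\log(p/s)$, then every selector, even one that knows $\Gamma,s,b$ and $\sigma$, satisfies
\[
\inf_{\beta^*\in\Theta(s,b)}\Pb(\widehat S=S)\to0.
\]
\end{thm}

\begin{rem}
The bound \eqref{bss} does not involve $M$. In the minimax sense, common components thus carry no statistical cost, whatever their number, strength or dynamics. The threshold depends only on the temporal spectrum of the idiosyncratic part. No irrepresentable condition or upper bound on the coefficients is needed.
\end{rem}

\subsection{Polynomial-time selection with a factor model}

\begin{thm}[Threshold of SoftSelect]\label{t:soft}
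Suppose that Assumptions \ref{a:model} and \ref{a:factor} hold and that $s\log p=o(p)$.

(i) If $\log s=o(\log p)$ and $\cJ(v^*)\ge(2+\tau)s\log p$, then SoftSelect is consistent for every fixed $\delta\le\delta_0$, where $\delta_0>0$ depends only on $\tau$.

(ii) If $\cJ(v^*)\ge Cs\log p$ for a universal constant $C$, then SoftSelect is consistent for every fixed $\delta\in(0,1]$.
\end{thm}

The next result covers the approximate factor model.

\begin{thm}[Correlated idiosyncratic components]\label{t:approx}
Let $X=FB^T+\Gamma^{1/2}Z\Sigma^{1/2}$, where $Z$ has i.i.d.\ $N(0,1)$ entries and $I\preceq\Sigma\preceq c_0I$ for a fixed $c_0$. Let $F$, $Z$ and $\eps\sim N(0,\sigma^2I)$ be independent, let $B$ satisfy Assumption \ref{a:factor}, and let $s\log p=o(p)$. There are constants $C,C_1,c_1$, depending only on $c_0$, such that the procedure of Section \ref{s:reg} is consistent whenever $\cJ(v^*)\ge Cs\log p$.
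\end{thm}

\begin{rem}
The proofs of Theorems \ref{t:soft} and \ref{t:approx} use only that $\eps$ is centered Gaussian, independent of the covariates, with covariance at most $\sigma^2I$. Both theorems therefore allow unknown serial correlation in the errors.
\end{rem}

\subsection{A matching computational lower bound}

Let $M=0$. Denote by $\mathbb P$ the law of $(X,y)$ when $S$ is uniform among sets of size $s$ and $\beta^*=b\sum_{j\in S}e_j$. Denote by $\mathbb Q$ the law under which $X$ and $y$ have the same marginals but are independent.

\begin{thm}[Low-degree threshold]\label{t:low}
Suppose that $\log s=o(\log p)$ and $\cJ(v^*)\le(2-\tau)s\log p$.

(i) If $D=o(s\log p)$, then uniformly over polynomials $g$ of degree at most $D$ in the entries of $(X,y)$,
\[
|\E_{\mathbb P}g-\E_{\mathbb Q}g|\le o(1)\Big\{\sqrt{\mathrm{var}_{\mathbb P}(g)}+\sqrt{\mathrm{var}_{\mathbb Q}(g)}\Big\}.
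\]

(ii) If also $\cI(v^*)\ge(2+\tau)s\log p$, then any consistent selector, followed by one evaluation of a Gaussian likelihood ratio, gives a test of $\mathbb Q$ against $\mathbb P$ whose two error probabilities tend to zero.
\end{thm}

\begin{rem}
Polynomials of degree slightly above the logarithm of the input size are a standard proxy for polynomial-time tests \citep{KWB22}. When $s\to\infty$ and $n$ is polynomial in $p$, Theorem \ref{t:low} is thus evidence that no efficient method improves the constant $2$ in Theorem \ref{t:soft}. It is not a proof of hardness for all algorithms. For general $\Gamma$ and $s$ growing as a power of $p$, our upper and lower bounds on $\cI(v^*)$ match only up to a constant factor.
\end{rem}

\section{Examples}\label{s:ex}

We assume here that $s\log p=o(n)$. We call $b_0$ a \emph{statistical threshold} if, for every fixed $\tau\in(0,1)$, best subset selection is consistent when $b\ge(1+\tau)b_0$ and the conclusion of Theorem \ref{t:stat}(ii) holds for $M=0$ when $b\le(1-\tau)b_0$. A \emph{low-degree threshold} is defined in the same way, with SoftSelect (under Assumption \ref{a:factor}, for small $\delta$) above it and the conclusion of Theorem \ref{t:low}(i) below it.

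\subsection{Example 1: Stationary covariates}

\begin{cor}\label{c:stat}
Let $\Gamma$ be the covariance matrix of a fixed stationary process that has a spectral density and variance $\gamma_0>0$. If $\log s=o(\log p)$, then $\sigma\sqrt{2\log p/(n\gamma_0)}$ is both a statistical and a low-degree threshold.
\end{cor}

The spectral density may be unbounded or may vanish on intervals. Long memory therefore leaves the threshold unchanged, including its constant.

\subsection{Example 2: Integrated covariates}

\begin{defn}
For fixed $d>1/2$ and $\kappa>0$, the matrices $\Gamma$ have \emph{order $d$ and scale $\kappa$} if $\lambda_k\le C(n/k)^{2d}$ for all $k$, and $\lambda_k=(1+o(1))\kappa^2\{n/(\pi k)\}^{2d}$ whenever $k\to\infty$ and $k/n\to0$.
\end{defn}

Lemma \ref{l:arima} verifies this for ARIMA processes with $d$ unit roots. There $\kappa^2$ is the long-run variance of the differenced series.

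\begin{cor}\label{c:int}
Let $\Gamma$ have order $d$ and scale $\kappa$, and let $s\le p^{1-c}$ for a fixed $c>0$.

(i) A statistical threshold is
\[
b_{\rm stat}=\frac{\sigma}{\kappa\sqrt s}\left\{2\sin\Big(\frac\pi{2d}\Big)\frac{s\log(p/s)}n\right\}^d .
\]

(ii) If $\log s=o(\log p)$, then $(2d)^d\,b_{\rm stat}$ is a low-degree threshold.

(iii) In the settings of Theorems \ref{t:soft} and \ref{t:approx}, the respective procedures are consistent when $b\ge Cb_{\rm stat}$, where $C$ depends only on $d$, $c$ and $c_0$.
\end{cor}

The ratio $(2d)^d$ tends to one as $d$ decreases to $1/2$, so the gap opens at the boundary of stationarity. For $s=p^{o(1)}$ and $\sigma=\kappa=\gamma_0=1$, the thresholds are as follows.

\begin{center}
\begin{tabular}{l|ccc}
\hline\hline
Idiosyncratic series & Statistical & Low-degree & Ratio\\\hline
Stationary & $\sqrt{2\log p/n}$ & $\sqrt{2\log p/n}$ & 1\\
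Integrated of order 1 & $2s^{1/2}\log p/n$ & $4s^{1/2}\log p/n$ & 2\\
Integrated of order 2 & $2s^{3/2}(\log p/n)^2$ & $32s^{3/2}(\log p/n)^2$ & 16\\
\hline\hline
\end{tabular}
\end{center}

For integrated covariates the threshold grows with $s$, because the active variables compete for the same low frequencies. The most dangerous false models differ from $S$ in almost all their variables. This is why part (i) remains exact when $s$ is a power of $p$.

\appendix

\section{Some preliminary results}

We use three standard facts.
\begin{enumerate}
\item[(F1)] If $g\sim N(0,\Psi)$ and $\Psi\preceq I$, then $\tr\Psi-1\le(\E\|g\|)^2\le\tr\Psi$ and $\Pb(|\|g\|-\E\|g\||>x)\le2e^{-x^2/2}$.
\item[(F2)] If $\omega$ is uniform on the unit sphere of a $q$-dimensional subspace and $\|a\|\le1$, then $\Pb(|a^T\omega|>x)\le2e^{-qx^2/2}$.
\item[(F3)] The $k$th largest eigenvalue of the compression of a symmetric matrix to a subspace of codimension $r$ is at least the $(k+r)$th of the original matrix. The same holds for singular values under a perturbation of rank $r$. In particular, such a perturbation of the design lowers $\df$ by at most $r$.
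\end{enumerate}

\begin{lem}\label{l:diff}
Let $(a_k,a_k')$ be independent pairs of jointly Gaussian $N(0,1)$ variables with correlations $r_k$. Put $\Delta=\sum_k(a_k^2-a_k'^2)$, and let $J\ge\sum_k(1-r_k^2)$. Then $\E\Delta=0$, $\mathrm{var}(\Delta)\le4J$, and $\Pb(\Delta>\eta J)\le e^{-\eta^2J/16}$ for $0<\eta\le1$.
\end{lem}

\begin{proof}
The variables $a_k-a_k'$ and $a_k+a_k'$ are independent. Hence $a_k^2-a_k'^2$ is $2(1-r_k^2)^{1/2}$ times a product of two independent standard normals, which gives the moments. For $0\le t\le1/4$,
\[
\E e^{t\Delta}=\prod_k\{1-4t^2(1-r_k^2)\}^{-1/2}\le e^{4t^2J}.
\]
Apply Markov's inequality with $t=\eta/8$.
\end{proof}

\begin{lem}\label{l:cov}
Let $\widehat\Gamma$ be the sample second moment matrix of $q$ independent $N(0,\Gamma)$ vectors. Let $v$ be deterministic with $\cJ(v)\to\infty$ and $\cJ(v)=o(q)$. Then
\[
(1-o_\Pb(1))(I+v\Gamma)\preceq I+v\widehat\Gamma\preceq(1+o_\Pb(1))(I+v\Gamma),
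\]
and $\tr\{v\widehat\Gamma(I+v\widehat\Gamma)^{-1}\}=(1+o_\Pb(1))\cJ(v)$.
\end{lem}

\begin{proof}
Put $G=I+v\Gamma$, $\Psi=vG^{-1/2}\Gamma G^{-1/2}$ and $\widehat\Psi=vG^{-1/2}\widehat\Gamma G^{-1/2}$. Then $\|\Psi\|\le1$ and $\tr\Psi=\cJ(v)$. For Gaussian samples, \citet{KL17} prove that
\[
\E\|\widehat\Psi-\Psi\|\le C\big\{(\|\Psi\|\tr\Psi/q)^{1/2}+\tr\Psi/q\big\}.
\]
The right side tends to zero, which gives the first claim. The trace in the second claim is therefore $(1+o_\Pb(1))\tr\widehat\Psi$. Finally, $\tr\widehat\Psi$ has mean $\cJ(v)$ and variance at most $2\cJ(v)/q$.
\end{proof}

For $A\subseteq[p]$, let $\cW_A=\mathrm{span}\{e_j:j\in A\}+\col(B)$, and let $\Pi_{\cW_A}$ be the projection onto it. Let $\mathcal O_A$ be the group of orthogonal matrices that fix $\cW_A$ pointwise.

\begin{lem}\label{l:inv}
Suppose that Assumptions \ref{a:model} and \ref{a:factor} hold. For $O\in\mathcal O_A$, the matrices $XO$ and $X$ have the same law, and $(XO)^{A'}=X^{A'}O$ for all $A'\subseteq A$. If $|A|\nu\le p/2$, then $\|\Pi_{\cW_A}e_j\|^2\le2\nu/p$ for all $j\notin A$.
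\end{lem}

\begin{proof}
We have $B^TO=B^T$ and $(XO)_A=X_A$, and $UO$ has the law of $U$. This proves the first statement. Any $w\in\cW_A$ agrees outside $A$ with some $a\in\col(B)$, and $a_i^2\le(\nu/p)\|a\|^2$ for every $i$. Thus $\|w\|^2\ge(1-|A|\nu/p)\|a\|^2\ge\|a\|^2/2$, and $w_j^2\le(2\nu/p)\|w\|^2$ for $j\notin A$.
\end{proof}

\section{Proofs of Section \ref{s:theory}}

\subsection{Proof of Theorem \ref{t:stat}}

By rescaling $y$, we may take $\sigma=1$.

\medskip\noindent\textbf{Part (i).}
Condition on $M$. Fix $A\subset S$ with $|S\setminus A|=\ell\ge1$, and condition also on $X_A$. We work in $\mathcal V=\col(X_A)^\perp$ and use a prime for projection onto $\mathcal V$. Let $\Gamma'$ be the compression of $\Gamma$ to $\mathcal V$, with eigenvalues $\lambda_k'$. Put
\[
v=\|\beta^*_{S\setminus A}\|^2\ge\ell b^2,\qquad G=I+v\Gamma',\qquad \cI'=\sum_{k>\ell}\log(1+v\lambda'_k).
\]
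By (F3), $\cI'\ge\cI_\ell$. We can write
\[
y'=a+G^{1/2}\xi,\qquad a=(M_{S\setminus A}\beta^*_{S\setminus A})',\qquad
\xi=G^{-1/2}(U_{S\setminus A}\beta^*_{S\setminus A}+\eps)'\sim N(0,I),
\]
where $a$ is fixed under the conditioning.

First we define an event that is shared by all competitors $T$ with $T\cap S=A$:
\[
\mathcal T_A=\{\|\eps'\|^2-\|\xi\|^2\le\eta(\ell+\cI')\}.
\]
In an eigenbasis of $\Gamma'$, the pairs $(\eps'_k,\xi_k)$ are independent with squared correlations $r_k^2=1/(1+v\lambda_k')$. Since $\sum_k(1-r_k^2)\le\ell+\cI'$, Lemma \ref{l:diff} gives $\Pb(\mathcal T_A^c)\le e^{-\eta^2\cI_\ell/16}$.

Second, fix $T$ with $|T|=s$ and $T\cap S=A$. Condition on $X_{T\setminus A}$, which is independent of $\xi$. Let $\Pi$ be the projection in $\mathcal V$ onto $\col(X_T)^\perp$, a subspace of codimension $\ell_0\le\ell$. Then $\RSS(T)=\|\Pi y'\|^2$ and $\RSS(S)\le\|\eps'\|^2$. On $\mathcal T_A$, the inequality $\RSS(T)\le\RSS(S)$ therefore implies
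\begin{equation}\label{Vsmall}
V:=\|\Pi(a+G^{1/2}\xi)\|^2-\|\xi\|^2\le\eta(\ell+\cI').
\end{equation}
The nonzero squared singular values of $\Pi G^{1/2}$ are $1+x_k$, where the $x_k$ are the eigenvalues of the compression of $v\Gamma'$ to the range of $\Pi$. By (F3), $\sum_k\log(1+x_k)\ge\cI'$. The singular value decomposition gives
\[
V=\sum_k\big\{(a_k+\sqrt{1+x_k}\,\zeta_k)^2-\zeta_k^2\big\}-\chi^2_{\ell_0},
\]
with constants $a_k$, independent standard normals $\zeta_k$, and an independent chi-squared variable. For $t\in(0,1)$, the Laplace transform of the $k$th summand at $t/2$ equals
\[
(1+tx_k)^{-1/2}\exp\Big\{-\frac{t(1-t)a_k^2}{2(1+tx_k)}\Big\}\le(1+x_k)^{-t/2}.
\]
This is the step at which the common component disappears. Taking $t=1-\eta$, we obtain $\E e^{-tV/2}\le\eta^{-\ell/2}e^{-t\cI'/2}$. By Markov's inequality, \eqref{Vsmall} has probability at most $(e/\eta)^{\ell/2}e^{-(1-\eta)^2\cI_\ell/2}$. Summing over $A$ and $T$ proves \eqref{bss}.

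Finally, if $\cI(v^*)\ge\alpha s\log p$, then $\cI_\ell\ge\alpha\ell\log p$ by \eqref{concave}. The right side of \eqref{bss} is then at most the sum of two geometric series with ratios $sp^{-\eta^2\alpha/16}$ and $s(e/\eta)^{1/2}p^{1-(1-\eta)^2\alpha/2}$. Both ratios tend to zero if $\alpha=2+\tau$, $\eta$ is small and $s=p^{o(1)}$. They also tend to zero for every $s\le p$ if $\eta=1/2$ and $\alpha$ is a large constant.

\medskip\noindent\textbf{Part (ii).}
Put $L=\log(p/s)\to\infty$. Fix $\eta\in(0,1)$ with $(1+\eta)^2(2-\tau)\le2-\tau/2$, and put $v_1=(1+\eta)^2v^*$. By concavity, $\cI(v_1)\le(2-\tau/2)sL$.

Draw $S$ uniformly, and draw its coefficients independently and uniformly from $[b,(1+\eta)b]$. Let $f_S(y\mid X)$ be the density of $y$ given $(X,S)$. Let $f_0$ be the $N(0,I+v_1\Gamma)$ density, and put $\Lambda=f_S(y\mid X)/f_0(y)$. For any selector and any $x>0$,
\[
\Pb(\widehat S=S,\ \Lambda\le x)\le\binom ps^{-1}\sum_{|T|=s}\E\int 1\{\widehat S(X,y)=T\}\,x f_0(y)\,dy\le xe^{-sL}.
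\]
It therefore suffices to prove
\begin{equation}\label{goal}
2\log\Lambda\le\cI(v_1)+o_\Pb(sL).
\end{equation}

The prior density of $\beta^*_S$ is at most $(2\pi e)^{s/2}$ times the $N(b\mathbf 1,\eta^2b^2I_s)$ density. So $f_S$ is at most $(2\pi e)^{s/2}$ times the $N(bX_S\mathbf 1,G_S)$ density, where $G_S=I+\eta^2b^2X_SX_S^T$. Since $G_S^{-1}\succeq I-P_S$,
\begin{equation}\label{four}
2\log\Lambda\le s\log(2\pi e)+\|P_S\eps\|^2+\log\frac{\det(I+v_1\Gamma)}{\det G_S}+\big\{y^T(I+v_1\Gamma)^{-1}y-\|\eps\|^2\big\}.
\end{equation}
The first two terms are $O_\Pb(s)$. Because $\|\beta^*\|^2\le v_1$, the last term is at most $\|\xi\|^2-\|\eps\|^2$ with $\xi=(I+\|\beta^*\|^2\Gamma)^{-1/2}y$. Given $\beta^*$, Lemma \ref{l:diff} shows that this difference has mean zero and variance at most $4\cJ(v_1)\le4s+4\cI(v_1)=O(sL)$.

For the determinants, let $r$ be the number of indices $k\le s$ with $v^*\lambda_k\ge1$. Work in an eigenbasis of $\Gamma$. Since $G_S\succeq I$, its determinant is at least that of its leading $r\times r$ block. Hence
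\[
\det G_S\ge\det(Z_0Z_0^T/s)\prod_{k\le r}(\eta^2v^*\lambda_k),
\]
where $Z_0$ is an $r\times s$ standard Gaussian matrix. The variable $\log\det(Z_0Z_0^T/s)$ has the law of $\sum_{i=s-r+1}^s\log(\chi_i^2/s)$. Its mean absolute value is at most $\sum_{i\le s}\{C+\log(s/i)\}=O(s)$. Also, $1+v_1\lambda_k\le5\max(1,v^*\lambda_k)$ for every $k$. The third term in \eqref{four} is thus at most $\cI(v_1)+s\log(5/\eta^2)+O_\Pb(s)$. This proves \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{t:soft}}

Define the \emph{restricted path} $\emptyset=A_0\subset A_1\subset\dots\subset A_s=S$ by adding to $A_i$ the element of $S\setminus A_i$ with the largest score, using the same rule for ties and ignoring the threshold. Comparison with such a path is standard in the analysis of matching pursuit \citep{TG07,FR12}. Here the path depends on the inactive columns through the adjustment, so we use rotation invariance in place of independence. We first prove two lemmas under the standing assumptions of the theorem.

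\begin{lem}\label{l:null}
With probability tending to one, $z_j(A_i,m)\le t_i$ for all $j\notin S$, $0\le i\le s$ and $m\in\mathcal G$.
\end{lem}

\begin{proof}
Let $O$ be Haar distributed on $\mathcal O_S$ and independent of the data. Since $O\beta^*=\beta^*$, Lemma \ref{l:inv} shows that $(XO,y)$ has the law of $(X,y)$. For $A\subseteq S$, replacing $X$ by $XO$ preserves $\df(A,\cdot)$ and turns $\widehat\theta(A,m)$ into $O^T\widehat\theta(A,m)$. It therefore preserves the active scores and the restricted path.

Consequently, $\widehat\theta=\widehat\theta(A_i,m)$ has the law of
\[
\Pi_{\cW_S}\widehat\theta+\|(I-\Pi_{\cW_S})\widehat\theta\|\,\omega,
\]
where $\omega$ is independent of the data and uniform on the unit sphere of $\cW_S^\perp$. This space has dimension $q\ge p-s-K=(1-o(1))p$. By the Cauchy--Schwarz inequality and Lemma \ref{l:inv}, the squared score of $j\notin S$ computed from the displayed vector is at most $2\nu+p\omega_j^2$. By (F2), for large $p$,
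\[
\Pb\{z_j(A_i,m)>t_i\}\le2\exp\Big\{-\frac q{2p}(t_i^2-2\nu)\Big\}\le2\{p(i+1)\}^{-1-\delta}.
\]
The sum over $j$, $i$ and $m$ is $O(p^{-\delta}\log p)$.
\end{proof}

\begin{lem}\label{l:signal}
Fix $\eta\in(0,1/20]$. Let $A\subset S$ be deterministic with $\ell=|S\setminus A|\ge1$, and let $\ell\log p\le m\le p$. Define $\mathcal E=\{\df(A,\ell b^2/\sigma^2)\ge m\}$. For large $p$, uniformly in $A$, $m$ and $\beta^*$,
\[
\Pb\Big(\mathcal E\cap\Big\{\max_{j\in S\setminus A}z_j(A,m)<(1-10\eta)\sqrt{m/\ell}\Big\}\Big)\le Ce^{-c\eta^2m},
\]
where $c$ and $C$ are universal.
\end{lem}

\begin{proof}
Let $h$ equal $\beta^*$ on $S\setminus A$ and zero elsewhere. Rescaling $y$ changes neither the scores nor $b/\sigma$, so assume that $\|h\|^2=p$. On $\mathcal E$, the solution $u$ of $\df(A,u)=m$ exists and satisfies $\sigma^2u\le\ell b^2\le p$. Write $H=H(A,u)$ and $N=N(A,u)$. Then $\widehat\theta=Hh+N\eps$, and
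\begin{equation}\label{HN}
0\preceq H\preceq I,\qquad\tr H=m,\qquad\sigma^2NN^T=\frac{\sigma^2u}p(H-H^2)\preceq H-H^2 .
\end{equation}

Replace $X$ by $XO$, where $O$ is an independent Haar element of $\mathcal O_A$, and generate the response from $XO$. This preserves $\mathcal E$ and turns $\widehat\theta$ into $O^T(HOh+N\eps)$. Jointly with $\mathcal E$, the pair $(h^T\widehat\theta,\|\widehat\theta\|)$ therefore has the law of $(\widetilde h^T\widetilde\theta,\|\widetilde\theta\|)$, where
\[
\widetilde\theta=H\widetilde h+N\eps,\qquad \widetilde h=h_0+\frac{\|h-h_0\|}{\|g\|}\,g,\qquad h_0=\Pi_{\cW_A}h,
\]
and $g\sim N(0,I-\Pi_{\cW_A})$ is independent of $(X,\eps)$. By Lemma \ref{l:inv},
\[
\|h_0\|\le\sqrt{2\nu/p}\,\|h\|_1\le\sqrt{2\nu\ell}=o(\sqrt m).
\]

Condition on $X$ in $\mathcal E$. Since $He_j=0$ for $j\in A$, the covariance of $H^{1/2}g$ has trace between $m-K$ and $m$, and $K=o(m)$. By \eqref{HN}, the covariance of $Hg+N\eps$ is at most $H$. Given $g$, the variable $\widetilde h^TN\eps$ is centered Gaussian with variance at most $\|H^{1/2}\widetilde h\|^2$. By (F1), outside an event of probability $Ce^{-c\eta^2m}$,
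\begin{gather*}
\Big|\frac{\|h-h_0\|}{\|g\|}-1\Big|\le\eta,\qquad
\big|\|H^{1/2}g\|-\sqrt m\big|\le\eta\sqrt m,\\
\|Hg+N\eps\|\le(1+\eta)\sqrt m,\qquad
\widetilde h^TN\eps\ge-\eta\sqrt m\,\|H^{1/2}\widetilde h\| .
\end{gather*}
For large $p$, the first line gives $\|H^{1/2}(\widetilde h-g)\|\le2\eta\sqrt m$. Hence $\|\widetilde\theta\|\le(1+3\eta)\sqrt m$ and $\|H^{1/2}\widetilde h\|\ge(1-3\eta)\sqrt m$. It follows that
\[
\widetilde h^T\widetilde\theta=\|H^{1/2}\widetilde h\|^2+\widetilde h^TN\eps\ge(1-7\eta)m.
\]
Return to the original data. Since $\|h\|_1\le\sqrt{\ell p}$, outside an event of the same probability we have on $\mathcal E$
\[
\max_{j\in S\setminus A}z_j(A,m)\ge\frac{\sqrt p\,h^T\widehat\theta}{\|h\|_1\|\widehat\theta\|}\ge\frac{1-7\eta}{1+3\eta}\sqrt{\frac m\ell}\ge(1-10\eta)\sqrt{\frac m\ell}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:soft}}]
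In case (i), put $\alpha=2+\tau$ and take $\eta$ small. In case (ii), put $\alpha=C$ and $\eta=1/20$. Choose $v\le v^*$ with $\cJ(v)=\alpha s\log p=o(p)$. Apply Lemma \ref{l:cov} to $U$, and note that $X^A-U$ has rank at most $s+K$ for $A\subseteq S$. By (F3), with probability tending to one,
\[
\df(A,v)\ge(1-\eta)\alpha s\log p\qquad\text{for all }A\subseteq S .
\]
The function $\df(A,\cdot)$ is nondecreasing and concave. With $\ell=|S\setminus A|$, this gives
\[
\df(A,\ell b^2/\sigma^2)\ge\df(A,\ell v/s)\ge(1-\eta)\alpha\ell\log p.
\]

Let $m_\ell$ be the largest element of $\mathcal G$ not exceeding the right side. For the choices of constants made below,
$m_\ell\ge(1-\eta)\alpha\ell\log p/(1+\delta)\ge\ell\log p$. Apply Lemma \ref{l:signal} with $m=m_\ell$ to every proper subset $A$ of $S$. The total failure probability is at most $C\sum_{\ell\ge1}s^\ell e^{-c\eta^2m_\ell}$. It tends to zero in case (i) because $\log s=o(\log p)$, and in case (ii) when $\alpha$ is large.

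Thus, at every $A_i$ with $i<s$, some active variable has a squared score of at least
\[
\frac{(1-10\eta)^2(1-\eta)\alpha}{1+\delta}\log p>2(1+\delta)^2\log(ps)\ge t_i^2 .
\]
The strict inequality holds for large $p$ in case (i) if $\eta$ and $\delta$ are small in terms of $\tau$, and in case (ii) if $\alpha$ is large. Together with Lemma \ref{l:null}, this shows that SoftSelect follows the restricted path and stops at $S$. All the bounds are uniform in $\beta^*$.
\end{proof}

\subsection{Proof of Theorem \ref{t:approx}}

Write $U=\Gamma^{1/2}Z\Sigma^{1/2}$, $\alpha_-=1/(16c_0)$ and $\alpha_+=4c_0+1$.

\begin{lem}\label{l:rip}
There is a universal $c_2\in(0,1)$ with the following property. Let $u$ and $k$ be deterministic, with $\cJ(u)=o(p)$ and $1\le k\le c_2\cJ(u)/\log p$. With probability tending to one, every $k$-sparse $h$ satisfies
\[
\alpha_-\cJ(u)\|h\|^2\le p\,h^TH(\emptyset,u)h\le\alpha_+\cJ(u)\|h\|^2 .
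\]
\end{lem}

\begin{proof}
Condition on $F$. Put $\cJ=\cJ(u)$, $G=I+u\Gamma$ and $\widetilde G=I+(u/p)U(I-\Pi_B)U^T$. The matrix $\Sigma^{1/2}(I-\Pi_B)\Sigma^{1/2}$ lies between $\Pi$ and $c_0\Pi$ for a projection $\Pi$ of rank $p-K$. By Lemma \ref{l:cov}, $G/2\preceq\widetilde G\preceq2c_0G$ with probability tending to one.

Since $X(I-\Pi_B)=U(I-\Pi_B)$, we have $I+(u/p)XX^T=\widetilde G+(u/p)X\Pi_BX^T$. The variational form of the Woodbury identity gives
\begin{equation}\label{var}
p\,h^TH(\emptyset,u)h=\min_{w\in\col(B)}\big\{u\|\widetilde G^{-1/2}X(h-w)\|^2+p\|w\|^2\big\}.
\end{equation}

Put $E_1=\sqrt u\,G^{-1/2}\Gamma^{1/2}$ and $E_2=\Pi_FE_1$, where $\Pi_F$ projects onto $\col(G^{-1/2}F)^\perp$. Both matrices have spectral norm at most one, and their squared Frobenius norms lie in $[\cJ-K,\cJ]\subseteq[\cJ/2,\cJ]$. By Bernstein's inequality and a $1/4$-net, the bounds
\[
\cJ\|a\|^2/4\le\|E_iZa\|^2\le2\cJ\|a\|^2\qquad(i=1,2)
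\]
hold on a fixed subspace of dimension at most $k+K$, except with probability $4\cdot9^{k+K}e^{-c\cJ}$. For small $c_2$, a union bound makes them hold on all the subspaces $\Sigma^{1/2}\cW_T$ with $|T|=k$.

For $k$-sparse $h$ and large $p$, we have $p\|\Pi_Bh\|^2\le\nu k\|h\|^2\le\cJ\|h\|^2$. Taking $w=\Pi_Bh$ in \eqref{var} gives the upper bound $(4c_0+1)\cJ\|h\|^2$. For any $w\in\col(B)$, the first term in \eqref{var} is at least
\[
\frac1{2c_0}\|E_2Z\Sigma^{1/2}(h-w)\|^2\ge\frac{\cJ}{8c_0}\|h-\Pi_Bh\|^2\ge\frac{\cJ}{16c_0}\|h\|^2.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:approx}}]
Put $\gamma=\alpha_-/\alpha_+$, $c_1=\gamma/64$ and $C=C_1/\alpha_-$, where $C_1$ will be large in terms of $c_0$.

First we study the adjusted data. Choose $u_-<u_+\le v^*$ with $\cJ(u_-)=m/\alpha_+$ and $\cJ(u_+)=m/\alpha_-$. Apply Lemma \ref{l:rip} at both points with $k=\lfloor c_2C_1s/\alpha_+\rfloor$. Summing its bounds over $h=e_j$ gives $\df(\emptyset,u_-)\le m\le\df(\emptyset,u_+)$, so $\widehat u\in[u_-,u_+]$. The matrix $H(\emptyset,u)$ increases with $u$. Hence the $k$-sparse eigenvalues of $W^TW=pH(\emptyset,\widehat u)/m$ lie in $[\gamma,1/\gamma]$.

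Split any $h$ into blocks of $k$ coordinates in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|h\|_1/\sqrt k$. Thus $\|Wh\|\ge\sqrt\gamma\|h\|-2\|h\|_1/\sqrt{\gamma k}$. For large $C_1$ we have $k\ge288s/\gamma^2$, and then
\begin{equation}\label{re}
\|Wh\|^2\ge\gamma\|h\|^2/4\qquad\text{whenever}\quad\|h\|_1\le3\sqrt{2s}\,\|h\|.
\end{equation}

Given $X$, the noise $\widetilde y-W\beta^*$ is Gaussian with covariance at most $(\sigma^2v^*/m)I=b^2I/(C_1\log p)$. Let $\beta^o$ be the least squares fit of $\widetilde y$ on $W_S$, extended by zero. Each coordinate of $\beta^o-\beta^*$ and of $W^T(\widetilde y-W\beta^o)$ has variance at most $b^2/(\gamma C_1\log p)$. For large $C_1$, with probability tending to one,
\[
\|\beta^o-\beta^*\|_\infty\le b/2,\qquad\|W^T(\widetilde y-W\beta^o)\|_\infty\le\mu/2 .
\]

Second, consider a round that starts from $A$ with $|A|\le s$. Put $\ell=|S\setminus A|$, so that $|S\triangle A|\le2\ell$, and put $h=\widehat\beta-\beta^o$. Compare the objective at $\widehat\beta$ and at $\beta^o$. Since $W_S^T(\widetilde y-W\beta^o)=0$,
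\[
\tfrac12\|Wh\|^2\le\mu\|h_{S\triangle A}\|_1-\tfrac\mu2\|h_{(S\cup A)^c}\|_1 .
\]
So $\|h\|_1\le3\|h_{S\cup A}\|_1$, and \eqref{re} applies. It yields $\|h\|\le8\mu\sqrt{2\ell}/\gamma$, that is, $\|h\|^2\le\ell b^2/32$.

Let $A'$ be the new set. Pair each $j\in S\setminus A'$ with a distinct $i\in A'\setminus S$. Since $|\widehat\beta_j|\le|\widehat\beta_i|$, we have $|h_i|+|h_j|\ge b/2$, and so $h_i^2+h_j^2\ge b^2/8$. Therefore $|S\setminus A'|\le\ell/4$. After $\lfloor\log_4s\rfloor+1$ rounds the selected set is $S$.
\end{proof}

\subsection{Proof of Theorem \ref{t:low}}

Work in an eigenbasis of $\Gamma$, and write $X_{kj}=\sqrt{\lambda_k}Z_{kj}$ with $Z$ standard Gaussian. Put $Y_k=y_k/(\sigma\sqrt{1+v^*\lambda_k})$ and $f_k=v^*\lambda_k/(1+v^*\lambda_k)$, so that $\sum_kf_k=\cJ(v^*)$. A polynomial in $(X,y)$ is a polynomial in $(Z,Y)$ of no larger degree. Under $\mathbb Q$, the entries of $(Z,Y)$ are independent standard normals. Norms and inner products below are those of $L^2(\mathbb Q)$, and the superscript $\le D$ denotes projection onto polynomials of degree at most $D$.

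Let $\mathbb P_S$ be the law given $S$. For $A\subseteq S$ with $|A|=\ell$, let $L_A$ be the likelihood ratio of $(Z_A,Y)$ under $\mathbb P_S$ with respect to $\mathbb Q$. Then $L_\emptyset=1$, $L_S=d\mathbb P_S/d\mathbb Q$ and $L_A=\E_{\mathbb Q}(L_S\mid Z_A,Y)$. For $\ell\ge1$, put $w_k^A=\ell^{-1/2}\sum_{j\in A}Z_{kj}$ and $\rho_k^2=f_k\ell/s$. Direct calculation gives
\begin{equation}\label{LA}
2\log L_A=-\sum_k\log(1-\rho_k^2)+\sum_k\Big\{Y_k^2-\frac{(Y_k-\rho_kw^A_k)^2}{1-\rho_k^2}\Big\}.
\end{equation}
Under $\mathbb P_S$, Lemma \ref{l:diff} applies to the last sum with $1-r_k^2=\rho_k^2$.

\medskip\noindent\textbf{Part (i).}
Fix $\eta\in(0,1/2)$ with $(1-\tau/2)\{(1-\eta)^{-1}+\eta\}\le1-\eta$. Define
\[
\mathcal A_S=\{L_A\le p^{(1-\eta)|A|}\text{ for all }A\subseteq S\text{ with }|A|\le\eta s\},\qquad\widetilde L_S=L_S1_{\mathcal A_S}.
\]
By \eqref{LA} and Lemma \ref{l:diff} with $J=(2-\tau)\ell\log p$,
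\[
\mathbb P_S(\mathcal A_S^c)\le\sum_{\ell\ge1}s^\ell p^{-\eta^2\ell/16}\to0.
\]
We claim that, for large $p$ and all $S,S'$,
\begin{equation}\label{claim}
\langle\widetilde L_S^{\le D},\widetilde L_{S'}^{\le D}\rangle\le p^{(1-\eta)\ell},\qquad\ell=|S\cap S'| .
\end{equation}

First let $\ell\le\eta s$, and put $A=S\cap S'$. Only Hermite polynomials in $(Z_A,Y)$ can appear in the expansions of both $\widetilde L_S$ and $\widetilde L_{S'}$. By symmetry in the columns, the two functions have the same conditional expectation $\phi$ given $(Z_A,Y)$. The inner product is therefore $\|\phi^{\le D}\|^2\le\|\phi\|^2$. Since $0\le\phi\le L_A1\{L_A\le p^{(1-\eta)\ell}\}$ and $\E_{\mathbb Q}L_A=1$, the claim follows.

Next let $\ell>\eta s$. By Mehler's formula, $L_S=\prod_k\sum_{i\ge0}f_k^{i/2}\mathrm h_i(Y_k)\mathrm h_i(w_k^S)$, where the $\mathrm h_i$ are the orthonormal Hermite polynomials. Hence, for $0<r\le1/2$,
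\[
\|L_S^{\le2D}\|^2=\sum_{i_1+\dots+i_n\le D}\ \prod_kf_k^{i_k}\le r^{-D}\prod_k(1-rf_k)^{-1}\le r^{-D}e^{2r\cJ(v^*)}.
\]
If $g$ has degree at most $D$ and $\|g\|=1$, Gaussian hypercontractivity gives $\|g^2\|\le3^D$. Thus
\[
\langle\widetilde L_S,g\rangle^2\le\E_{\mathbb P_S}g^2=\langle L_S^{\le2D},g^2\rangle\le3^Dr^{-D/2}e^{r\cJ(v^*)} .
\]
Take $r=\eta/8$. Since $D=o(s\log p)$, we obtain $\|\widetilde L_S^{\le D}\|^2\le p^{\eta s/2}\le p^{(1-\eta)\ell}$ for large $p$. The Cauchy--Schwarz inequality completes the proof of \eqref{claim}.

Let $\widetilde L$ be the average of $\widetilde L_S$ over $S$. Two independent supports share exactly $\ell$ elements with probability at most $(s^2/p)^\ell$. By \eqref{claim},
\[
\|\widetilde L^{\le D}\|^2\le\sum_{\ell\ge0}(s^2p^{-\eta})^\ell=1+o(1).
\]
Write $\mathcal A$ for the event $\mathcal A_S$ with $S$ random. Since $\E_{\mathbb Q}\widetilde L=\mathbb P(\mathcal A)\to1$, we have $\|\widetilde L^{\le D}-1\|\to0$. If $g$ has degree at most $D$ and is centered so that $\E_{\mathbb Q}g=0$, then
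\[
\mathbb P(\mathcal A)\,\E_{\mathbb P}g=\langle g,\widetilde L^{\le D}-1\rangle-\mathrm{cov}_{\mathbb P}(g,1_{\mathcal A}).
\]
The two terms on the right are $o(1)\sqrt{\mathrm{var}_{\mathbb Q}(g)}$ and $o(1)\sqrt{\mathrm{var}_{\mathbb P}(g)}$, which proves (i).

\medskip\noindent\textbf{Part (ii).}
Reject $\mathbb Q$ when $|\widehat S|=s$ and $L_{\widehat S}\ge p^{(1+\tau/4)s}$. By Markov's inequality and a union bound over supports, this has $\mathbb Q$-probability at most $p^{-\tau s/4}$. Under $\mathbb P$, equation \eqref{LA} and Lemma \ref{l:diff} give $2\log L_S\ge\cI(v^*)-O_\Pb(\sqrt{s\log p})$. Since $\widehat S=S$ with probability tending to one, the power tends to one. \qed

\section{Proofs of Section \ref{s:ex}}

\begin{proof}[\textbf{Proof of Corollary \ref{c:stat}}]
Let $b=x\sigma\sqrt{2\log p/(n\gamma_0)}$ for a fixed $x>0$. Then $v^*\to0$, and both $\cI(v^*)$ and $\cJ(v^*)$ are at most $v^*\tr\Gamma=2x^2s\log p$.

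Truncating the spectral density at a large fixed level gives a Toeplitz matrix $\Gamma_0\preceq\Gamma$ with bounded spectral norm and $\tr\Gamma_0\ge(1-\eta)n\gamma_0$. Hence $\cJ(v^*)\ge v^*\tr\Gamma_0/(1+v^*\|\Gamma_0\|)$. Since $\eta$ is arbitrary and $\cI\ge\cJ-s$, both quantities equal $(2x^2+o(1))s\log p$. Apply Theorems \ref{t:stat}, \ref{t:soft} and \ref{t:low}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:int}}]
Put $L=\log(p/s)\ge c\log p$. For a fixed $x>0$, let $v_x=x^2sb_{\rm stat}^2/\sigma^2$ and
\[
a=\frac n\pi(v_x\kappa^2)^{1/(2d)}=\frac2\pi\sin\Big(\frac\pi{2d}\Big)x^{1/d}sL .
\]
Then $s=o(a)$ and $a=o(n)$. For each $t>0$, we have $v_x\lambda_{\lceil at\rceil}\to t^{-2d}$ and $v_x\lambda_{\lceil at\rceil}\le Ct^{-2d}$. By dominated convergence,
\[
\frac{\cJ(v_x)}a\to\int_0^\infty\frac{dt}{1+t^{2d}}=\frac{\pi/(2d)}{\sin\{\pi/(2d)\}},\qquad
\frac{\cI(v_x)}a\to\int_0^\infty\log(1+t^{-2d})\,dt=\frac{\pi}{\sin\{\pi/(2d)\}} .
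\]
That is,
\begin{equation}\label{IJ}
\cI(v_x)=(2x^{1/d}+o(1))sL,\qquad\cJ(v_x)=(x^{1/d}/d+o(1))sL .
\end{equation}
Parts (ii) and (iii), and the lower bound in (i), now follow from the theorems of Section \ref{s:theory}.

For the upper bound in (i), it suffices to take $b=xb_{\rm stat}$ with a fixed $x>1$. Fix $\eta$ with $(1-\eta)^2x^{1/d}>1$, and split the sum in \eqref{bss} at $\ell=\rho s$ for a small fixed $\rho$.

For $\ell<\rho s$, concavity and \eqref{IJ} give
\[
\cI_\ell/\ell\ge\cI(\rho v^*)/(\rho s)\ge\rho^{1/(2d)-1}L.
\]
Since $d>1/2$, we can choose $\rho$ so that this exceeds any given multiple of $\log p$. The $\ell$th term is then at most $p^{-\ell}$.

For $\ell\ge\rho s$, we have $\binom s\ell=e^{O(\ell)}$ and $\binom p\ell\le e^{\ell L+O(\ell)}$, while $\cI_\ell\ge(2x^{1/d}-o(1))\ell L$. The $\ell$th term is then at most $e^{-c'\ell L}$ for a fixed $c'>0$. Both parts of the sum tend to zero.
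\end{proof}

\begin{lem}\label{l:arima}
Let $d\ge1$ be an integer, and let $\psi$ be a fixed real rational function with no zeros or poles in the closed unit disc. Apply the filter $\psi(z)(1-z)^{-d}$ to unit-variance white noise, with zero initial conditions. The resulting covariance matrices have order $d$ and scale $|\psi(1)|$.
\end{lem}

\begin{proof}
We have $\Gamma=TT^T$ with $T=\psi(\mathsf L)(I-\mathsf L)^{-d}$, where $\mathsf L$ is the $n\times n$ lag matrix. The cyclic shift differs from $\mathsf L$ by a matrix of rank one. Hence $T^{-1}$ differs by a matrix of bounded rank from a circulant whose singular values are $|1-z|^d/|\psi(z)|$, with $z$ ranging over the $n$th roots of unity.

The $k$th smallest of these values is at least $c(k/n)^d$ for $k\ge2$. It equals $(1+o(1))(\pi k/n)^d/|\psi(1)|$ when $k\to\infty$ and $k/n\to0$. By (F3), both estimates carry over to $T^{-1}$ for $k$ larger than a constant. The bound $\|T\|\le Cn^d$ covers the remaining $k$.
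\end{proof}

\end{document}
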